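\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{Ass}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\ran}{\operatorname{ran}}

\title{A Spectral Criterion for Making Leader-Follower Linear-Quadratic Stochastic Graphon Games Well Posed by Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

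\begin{document}
\maketitle

\begin{abstract}
This paper concerns leader-follower linear-quadratic stochastic graphon games in which the Riccati equations of the followers' consistency system may blow up. We ask when the leader can make the followers' game well posed by committing to a causal Lipschitz feedback on one weighted average of their states. The coefficients are analytic in time and independent of the index. The diffusions are general, and the control weights may be indefinite provided each follower's own problem is uniformly convex. Under a rank condition on the leader's instruments, such a feedback exists if and only if every eigenfunction of the graphon whose Riccati equation blows up is orthogonal neither to the leader's weight nor to the constants. No monotonicity, smallness or finite rank is assumed, and the criterion holds on an open dense set of graphons. The feedback can be chosen linear, with finite-dimensional memory, and active only during an arbitrarily short final period. If the criterion holds and the leader's cost is uniformly convex, there is a unique Stackelberg-Nash outcome. With this feedback fixed, large finite games whose data converge, the networks in cut norm, have exact Stackelberg-Nash equilibria that converge to this outcome.
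\end{abstract}

\tableofcontents

\section{Introduction}

{\it Mean field games} (MFGs), introduced by Lasry and Lions \cite{LL} and Huang et al. \cite{HMC}, describe large populations in which each player reacts to an average of the others. In the {\it linear-quadratic} (LQ) case the equilibrium solves a linear {\it forward-backward stochastic differential equation} (FBSDE), which is decoupled by a nonsymmetric Riccati equation. Without a short horizon or a monotone coupling, this Riccati equation can blow up. Huang and Zhou \cite{HZ} showed that blow-up is exactly the obstruction to asymptotic solvability of the finite games.

Graphon games replace the average by a network aggregate; see Parise and Ozdaglar \cite{PO}, Caines and Huang \cite{CH} and Aurell et al. \cite{ACL}. There is then one Riccati equation for each eigenvalue of the graphon. Since eigenvalues can have both signs, a coupling that is monotone in the mean field model may cause blow-up on a network.

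Stochastic LQ leader-follower games were studied by Yong \cite{Y02}, and with many followers by Moon and Ba\c{s}ar \cite{MB}. The work closest to this paper is that of Chen and Shi \cite{CS1,CS2}, who introduced the graphon version. In \cite{CS2} they allow general diffusions and indefinite weights, construct a Stackelberg-Nash equilibrium with an open-loop leader, and derive approximate equilibria of finite games. They assume that the followers' consistency system is uniquely solvable, for which they give monotonicity conditions. They also assume that two further Riccati equations are solvable and that the leader's weight $w$ is an eigenfunction of the graphon. In Stackelberg MFGs without a unique response, one usually lets the leader choose among the equilibria \cite{Dj} or makes her guard against the worst one \cite{GHZ}.

A leader who can commit has another option: she can announce how she will react to the population. This changes the followers' consistency system, and may make it solvable. The idea is familiar from monetary economics, where policy rules are designed to make equilibrium unique; see Atkeson et al. \cite{ACK}, Loisel \cite{Lo1,Lo2} and, for failures caused by limited observation, Lubik et al. \cite{LMM}. The linear theory there concerns stationary finite-dimensional models, in which solvability is governed by a count of stable eigenvalues \cite{BK}. On a finite horizon with noise, an operator must instead be kept invertible for all starting times at once. On a graphon, moreover, the state is infinite-dimensional, while the leader sees one weighted average and sends the same signal to everyone. Noise can restore uniqueness in some nonlinear MFGs \cite{FT,De}, but additive noise leaves the Riccati equation unchanged.

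This paper determines when feedback succeeds. We use the LQ model of \cite{CS2} with index-independent coefficients that are analytic in time, and assume that each follower's own problem is uniformly convex. Call an eigenfunction of the graphon {\it resonant} if the Riccati equation of its eigenvalue blows up. The results are as follows.

(1) Under a rank condition on the leader's instruments, some causal Lipschitz rule makes the followers' game well posed if and only if
\begin{equation}\label{S}
\text{no resonant eigenfunction is orthogonal to $w$, and none is orthogonal to $\one$}\tag{S}
\end{equation}
(Theorem \ref{thm:spec}). This is a finite-horizon counterpart of the Hautus test \cite{Ha}; compare also the controllable graphs of Godsil \cite{Go}. Theorem \ref{thm:gen} gives a necessary and sufficient condition under the weaker hypothesis that announcements can always move the aggregate.

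(2) Whenever these theorems give a rule, a linear one suffices. The leader records finitely many time integrals of the aggregate and reacts to them just before the terminal time. If her cost is uniformly convex, such a rule implements the best outcome over all rules and all equilibria as its only equilibrium (Theorem \ref{thm:SN}).

(3) The same feedback gives a unique exact Nash equilibrium in every large finite game with nearby data, where the network need only be close in cut norm. Under the leader's convexity condition, the exact Stackelberg-Nash equilibria for this fixed feedback converge, with a rate (Theorem \ref{thm:poc}).

(4) Condition \eqref{S} always holds for Stackelberg MFGs, and holds on an open dense set of graphons (Section \ref{sec:special}). We exhibit a graphon of infinite rank for which the feedback works, although the approximating finite games have no Nash equilibrium under any open-loop control adapted to the leader's noise.

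(5) In a scalar model, if every eigenfunction with nonzero eigenvalue has nonzero mean, a linear rule also gives uniqueness in the limiting game with a nonlinear terminal coupling of any prescribed Lipschitz constant (Theorem \ref{thm:nl}).

Section \ref{sec:pre} collects preliminaries and Section \ref{sec:form} states the problem. Section \ref{sec:lim} treats the limiting game and Section \ref{sec:poc} the finite games. Special cases and the scalar model occupy Sections \ref{sec:special} and \ref{sec:ex}, and Section \ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Graphon theory}

Let $I=[0,1]$ with Lebesgue measure. A graphon is a symmetric measurable function $G:I^2\to[0,1]$. It acts by $(Gy)^u=\int_IG(u,v)y^v\dd v$. This operator is self-adjoint and Hilbert-Schmidt, so $L^2(I)$ has an orthonormal basis of eigenfunctions $\phi_j$, with eigenvalues $\lambda_j$, zero included. For graphons, convergence in cut norm and in the operator norm $\|\cdot\|_{\rm op}$ are equivalent \cite{Ja}.

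For scalar $\phi$ and $y\in L^2(I;\R^n)$ we write $\langle\phi,y\rangle=\int_I\phi^uy^u\dd u\in\R^n$. Matrices act pointwise in $u$, and vectors are identified with constant functions.

\subsection{Linear forward-backward systems}

Let $\mathsf X,\sY$ be separable Hilbert spaces. Let $\cA_t$ be a norm continuous family of bounded operators on $\mathsf X\oplus\sY$ with propagator $\Phi(t,s)$, and let $\Lambda(\xi,\varphi)=\varphi-\Gamma\xi$ with $\Gamma$ bounded. Write
\[
\Lambda\Phi(T,s)(\xi,\varphi)=U_s\xi+S_s\varphi .
\]
We call $S_s$ the {\it shooting operator}. In the filtration $(\mathcal F_t)$ of finitely many independent Brownian motions, consider
\begin{equation}\label{fb}
\dd(\xi,\varphi)=\{\cA(\xi,\varphi)+f\}\dd t+\sum_j\big(\sigma^j(\xi,\varphi),q^j\big)\dd W^j,\qquad \Lambda(\xi_T,\varphi_T)=\eta,
\end{equation}
with $\xi_0$ given. Here $\sigma=(\sigma^j)$ is affine with bounded linear part, $|\sigma|^2=\sum_j|\sigma^j|^2$, and $f,\sigma(0),\eta$ are square integrable. The next lemma is a version of the solvability condition of Yong \cite{Y99}.

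\begin{lem}\label{lem:fb}
If $S_s$ is invertible for every $s\in[0,T]$, then \eqref{fb} has a unique square integrable solution. It satisfies
\begin{equation}\label{dec}
\varphi_t=S_t^{-1}(Y_t-U_t\xi_t),\qquad Y_t=\E\Big[\eta-\int_t^T\Lambda\Phi(T,r)f_r\dd r\,\Big|\,\mathcal F_t\Big],
\end{equation}
and
\[
\E\sup_t\big(|\xi_t|^2+|\varphi_t|^2\big)\le K\,\E\Big[|\xi_0|^2+|\eta|^2+\int_0^T\big(|f_t|^2+|\sigma_t(0)|^2\big)\dd t\Big].
\]
The constant depends only on $T$ and on bounds for $\cA$, $\Gamma$, $S^{-1}$ and the linear part of $\sigma$.
\end{lem}

\begin{proof}
For any solution, $U_t\xi_t+S_t\varphi_t$ has drift $\Lambda\Phi(T,t)f_t$ and terminal value $\eta$. This gives \eqref{dec}. Substitution leaves a linear SDE for $\xi$, which yields uniqueness and the estimate. Conversely, solve this SDE and define $\varphi$ by \eqref{dec}. By martingale representation $\varphi$ is an It\^o process. It has the required drift because $U\xi+S\varphi=Y$ and $S$ is invertible.
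\end{proof}

Invertibility of all $S_s$ is equivalent to solvability on $[0,T]$ of the Riccati equation associated with $(\cA,\Gamma)$, whose solution is $-S^{-1}U$; see \cite{Fr}.

\section{Problem formulation}\label{sec:form}

\subsection{Notation}

The leader's Brownian motion is $W^l$, with completed filtration $\mathbb F^l=(\mathcal F^l_t)$. Follower $u$ has a Brownian motion $W^u$ independent of $W^l$. All of them are one-dimensional. The states of a follower and of the leader have dimensions $n_1,n_2$, and their controls have dimensions $m_1,m_2$. Put $\sY=L^2(I;\R^{n_1})$, $\mathcal U^l=L^2_{\mathbb F^l}(0,T;\R^{m_2})$ and $|x|_Q^2=x^\top Qx$. For a process, $\|Y\|^2=\E\int_0^T|Y_t|^2\dd t$. The space $\mathbb S^2$ consists of continuous $\mathbb F^l$-adapted processes with $\E\sup_t|Y_t|^2<\infty$. The constant $K$ may change from line to line.

\subsection{The limiting game}

On a rich Fubini extension, the conditional exact law of large numbers identifies the aggregates of the followers' states with those of their conditional means \cite{CS2}. We take this form as the definition:
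\[
x_t^u=\E[X_t^u|\mathcal F_t^l],\qquad M_t=\langle w,x_t\rangle,\qquad e_t^u=\big((Gx_t)^u,X_t^l,\alpha_t^l\big).
\]
We call $e^u$ the environment of follower $u$. The state equations are
\begin{equation}\label{state}
\begin{cases}
\dd X^u=(AX^u+B\alpha^u+Ee^u+b)\dd t+(CX^u+D\alpha^u+Fe^u+\sigma)\dd W^u,\\
\dd X^l=(A^lX^l+B^l\alpha^l+E^lM+b^l)\dd t+(C^lX^l+D^l\alpha^l+F^lM+\sigma^l)\dd W^l,
\end{cases}
\end{equation}
with deterministic initial states $x_0^u,x_0^l$. The costs are
\begin{align*}
J^u&=\tfrac12\E\Big[\int_0^T\big(|X^u-H^1e^u|_Q^2+|\alpha^u-H^2e^u|_R^2\big)\dd t+|X_T^u-H^3e_T^u|_{\bar Q}^2\Big],\\
J^l&=\tfrac12\E\Big[\int_0^T\big(|X^l-H^lM|_{Q^l}^2+|\alpha^l|_{R^l}^2\big)\dd t+|X_T^l-\bar H^lM_T|_{\bar Q^l}^2\Big].
\end{align*}
Subscripts $1,2,3$ denote the blocks of a matrix that act on the three components of $e^u$, and $H^3_3=0$. The weights are symmetric and may be indefinite. Follower $u$ takes $e^u$ as given and uses square integrable controls adapted to $(W^u,W^l)$. The following two assumptions are in force throughout.

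\begin{Ass}\label{A1}
The coefficients are deterministic, independent of $u$, and real analytic in $t\in[0,T]$. The functions $x_0$ and $w$ are bounded, and $\int_Iw^u\dd u=1$.
\end{Ass}

\begin{Ass}[Individual convexity]\label{A2}
The equation
\[
\dot P+PA+A^\top P+C^\top PC+Q=(PB+C^\top PD)\hat R^{-1}(B^\top P+D^\top PC),\qquad P_T=\bar Q,
\]
has a solution on $[0,T]$ with $\hat R:=R+D^\top PD>0$.
\end{Ass}

Assumption \ref{A2} is equivalent to uniform convexity of one follower's problem in a fixed environment \cite{SLY}. It involves no interaction coefficient, and it holds for every $T$ if $Q,\bar Q\ge0$ and $R>0$.

\subsection{Feedback rules and well-posedness}

\begin{dfn}
A {\rm rule} assigns to each path $y\in C([0,T];\R^{n_2+n_1})$ a process $\mathcal K(y)\in\mathcal U^l$, in such a way that $|\mathcal K_t(y)-\mathcal K_t(y')|\le K\sup_{r\le t}|y_r-y'_r|$. Under this rule the leader plays $\alpha^l=\mathcal K(X^l,M)$. A {\rm linear rule} has the form
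\begin{equation}\label{rule}
\alpha_t^l=\beta_t+k_t\theta_t,\qquad \theta_t=\int_0^tL_rM_r\dd r\in\R^d,
\end{equation}
where $\beta\in\mathcal U^l$ and $k,L$ are smooth deterministic matrix functions.
\end{dfn}

Open-loop controls are the linear rules with $k=0$. To test stability, we add to $J^u$ a term $\E[\eta^{u\top}X_T^u]$ with $\eta\in L^2(\mathcal F_T^l;\sY)$. The original game has $\eta=0$.

\begin{dfn}
A {\rm Nash equilibrium} under $\mathcal K$ is a pair $(X^l,x)\in\mathbb S^2$ such that $X^l$ solves its equation with $\alpha^l=\mathcal K(X^l,M)$ and, for a.e. $u$, the optimal state of follower $u$ in the environment $e^u$ has conditional mean $x^u$. The followers' game is {\rm well posed} under $\mathcal K$ if it has exactly one Nash equilibrium for each $\eta$, and $\eta\mapsto x$ is continuous for the $L^2$ norms.
\end{dfn}

\section{Solution of the limiting problem}\label{sec:lim}

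\subsection{The followers' problem}

Set $(\Gamma_1,\Gamma_2,0)=-\bar QH^3$ and
\begin{gather*}
\Theta=-\hat R^{-1}(B^\top P+D^\top PC),\qquad \Theta_e=\hat R^{-1}(RH^2-D^\top PF),\\
\hat A=A+B\Theta,\qquad \hat C=C+D\Theta,\qquad \hat B=-B\hat R^{-1}B^\top,\qquad \hat E=E+B\Theta_e,\\
\hat F=QH^1+\Theta^\top RH^2-PE-\hat C^\top PF,\quad \hat b=b-B\hat R^{-1}D^\top P\sigma,\quad \hat g=-Pb-\hat C^\top P\sigma,\\
\hat\alpha(X,\varphi,e)=\Theta X+\Theta_ee-\hat R^{-1}(B^\top\varphi+D^\top P\sigma).
\end{gather*}
Consider a follower with noise $W$ and a fixed environment $e$, in a Brownian filtration that has $W$ among its generators. Let $\varphi$ solve the backward equation
\begin{equation}\label{bsde}
\dd\varphi=(-\hat A^\top\varphi-\hat C^\top Z+\hat Fe+\hat g)\dd t+Z\dd W+\dd\mathfrak m,\qquad \varphi_T=\eta-\bar QH^3e_T,
\end{equation}
where the martingale $\mathfrak m$ is orthogonal to $W$. Applying It\^o's formula to $\frac12X^\top PX+\varphi^\top X$ and completing the square, we find that the follower's cost is
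\begin{equation}\label{square}
J_*(\alpha;e)=J_0(e)+\tfrac12\E\int_0^T\big|\alpha-\hat\alpha(X,\varphi,e)+\hat R^{-1}D^\top Z\big|_{\hat R}^2\dd t,
\end{equation}
with $J_0(e)$ independent of $\alpha$. This leads to the consistency system, as in \cite{CS2}.

\begin{prp}[Consistency condition]
Nash equilibria correspond bijectively to solutions of the leader's state equation coupled with
\begin{equation}\label{cons}
\begin{cases}
\dd x=(\hat Ax+\hat B\varphi+\hat Ee+\hat b)\dd t,\qquad x_0\text{ given},\\
\dd\varphi=(-\hat A^\top\varphi+\hat Fe+\hat g)\dd t+q\,\dd W^l,\qquad \varphi_T=\Gamma_1Gx_T+\Gamma_2X_T^l+\eta .
\end{cases}
\end{equation}
\end{prp}

\begin{proof}
The data $e^u,\eta^u$ depend only on $W^l$, so $Z=0$ in \eqref{bsde}. By \eqref{square}, the unique optimal control is $\hat\alpha(X^u,\varphi^u,e^u)$. Conditioning the resulting state equation on $\mathcal F^l_t$ gives the first line of \eqref{cons}.
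\end{proof}

Put $\zeta=(X^l,x,\varphi)$ and let $\varsigma^l$ be the diffusion coefficient of $X^l$. The system becomes
\begin{equation}\label{abs}
\dd\zeta=(\cA\zeta+\cB\alpha^l+f)\dd t+(\varsigma^l,0,q)\dd W^l,\qquad \Lambda\zeta_T=\eta,\qquad M=c\zeta,
\end{equation}
where $f=(b^l,\hat b,\hat g)$, $c\zeta=\langle w,x\rangle$, $\Lambda\zeta=\varphi-\Gamma_1Gx-\Gamma_2X^l$, and
\[
\cA\zeta=\begin{pmatrix}A^lX^l+E^l\langle w,x\rangle\\ \hat Ax+\hat E_1Gx+\hat B\varphi+\hat E_2X^l\\ \hat F_1Gx-\hat A^\top\varphi+\hat F_2X^l\end{pmatrix},\qquad
\cB=\begin{pmatrix}B^l\\ \hat E_3\\ \hat F_3\end{pmatrix}.
\]
Since $P$ is analytic, so are $\cA$, $\cB$ and the propagator $\Phi$ of $\cA$. With $\iota y=(0,0,y)$, define
\[
\cN_s=\Lambda\Phi(T,s)\iota,\qquad \cD_sy=c\cA_s\iota y=\hat B_s\langle w,y\rangle,\qquad
\sR=\overline{\operatorname{span}}\bigcup_{t\in[0,T]}\ran\big(\Lambda\Phi(T,t)\cB_t\big).
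\]
Thus $\cN_s$ is the shooting operator without feedback, and $\sR$ is the closure of the changes in $\Lambda\zeta_T$ that the leader can produce. Deleting the compact terms of $\cA$ and $\Lambda$ leaves $\dot\varphi=-\hat A^\top\varphi$ and $\Lambda\zeta=\varphi$. Hence $\cN_s$ is a compact perturbation of an invertible operator, and is Fredholm of index zero.

\begin{dfn}
A real number $\lambda$ is {\rm resonant} if, for some $s\in[0,T)$, the problem
\begin{equation}\label{mode}
\dot x=(\hat A+\lambda\hat E_1)x+\hat B\varphi,\quad \dot\varphi=\lambda\hat F_1x-\hat A^\top\varphi,\quad x_s=0,\quad \varphi_T=\lambda\Gamma_1x_T
\end{equation}
has a nonzero solution in $\R^{2n_1}$. An eigenfunction of $G$ is resonant if its eigenvalue is.
\end{dfn}

Let $\cN_s(\lambda)$ be the shooting matrix of \eqref{mode}. Resonance means that $\det\cN_s(\lambda)=0$ for some $s$. Equivalently, the nonsymmetric Riccati equation
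\[
\dot{\hat P}+\hat P(\hat A+\lambda\hat E_1)+\hat A^\top\hat P+\hat P\hat B\hat P=\lambda\hat F_1,\qquad \hat P_T=\lambda\Gamma_1,
\]
has no solution on $[0,T]$. The resonant numbers form a closed set that does not contain $0$. So $G$ has finitely many resonant eigenvalues.

We use two hypotheses on the leader's instruments. The second will be shown to imply the first.

\begin{Ass}[Responsiveness]\label{A3}
For each $s\in[0,T)$ there is $y\in\sY$ with $\cN_sy\in\sR$ and $\cD_sy\ne0$.
\end{Ass}

Here $y$ is the jump of $\varphi$ caused by an announcement, at time $s$, of future controls, and $\cD_sy$ is the resulting jump of $\dot M$. So the assumption says that some announcement moves the aggregate.

\begin{Ass}[Rank condition]\label{A4}
$B_t\neq0$ for all $t$, and for all $t$ in some open interval:

(i) there is a matrix $J_t$ with $B^lJ=\mathrm{Id}$ and $\hat E_3J=\hat F_3J=0$;

(ii) the range of $\left(\begin{smallmatrix}\hat E_2&\hat E_3\\ \hat F_2&\hat F_3\end{smallmatrix}\right)$ contains $\{0\}\times\R^{n_1}$;

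(iii) $\ran\hat E_1\subset\ran(B,\hat E_2,\hat E_3)$.
\end{Ass}

Conditions (i)--(iii) hold in tracking models, where the leader affects the followers only through $X^l$ in their state costs, provided $B^l$ and $QH^1_2$ are onto and $\ran E_1\subset\ran B$. The formation example of \cite{CS2} is of this kind. They also hold in fully coupled models whenever (i) holds and the matrix in (ii) is onto.

\begin{thm}[Criterion in the general case]\label{thm:gen}
Under Assumptions \ref{A1}, \ref{A2} and \ref{A3}, the following are equivalent.

(a) The followers' game is well posed under some rule.

(b) No resonant eigenfunction is orthogonal to $w$, and $\ran\cN_s+\sR=\sY$ for all $s\in[0,T]$.

(c) For every $\delta\in(0,T)$ there are $d$ and $(k,L)$, with $k=0$ on $[0,T-\delta]$, such that all shooting operators of the closed-loop system \eqref{abs}, \eqref{rule}, with forward variable $\xi=(X^l,\theta,x)$, are invertible.

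For $(k,L)$ as in (c), the game is well posed under \eqref{rule} for every $\beta\in\mathcal U^l$.
\end{thm}

By the analytic Fredholm theorem, $\cN_s$ is singular at only finitely many times, so (b) consists of finitely many rank tests.

\begin{thm}[Spectral criterion]\label{thm:spec}
Under Assumptions \ref{A1}, \ref{A2} and \ref{A4}, Assumption \ref{A3} holds, and each of (a), (b), (c) is equivalent to \eqref{S}. The implication from (a) to \eqref{S} needs only Assumptions \ref{A1} and \ref{A2}.
\end{thm}

\subsection{Construction of the feedback}

We first show that different modes cannot cancel each other in the aggregate.

\begin{lem}\label{lem:obs}
Suppose that no resonant eigenfunction is orthogonal to $w$. If $s<T$, $\cN_sy=0$ and $c\Phi(t,s)\iota y=0$ for all $t\in[s,T]$, then $y=0$.
\end{lem}

\begin{proof}
Write $\Phi(t,s)\iota y=(X^l,x,\varphi)_t$. Since $M\equiv0$ and $X^l_s=0$, we have $X^l\equiv0$. Hence $(x^j,\varphi^j)=\langle\phi_j,(x,\varphi)\rangle$ solves \eqref{mode} with $\lambda=\lambda_j$, and vanishes unless $\lambda_j$ is resonant. Resonant eigenvalues are simple, because a two-dimensional eigenspace contains a nonzero function orthogonal to $w$.

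For $z\in C([s,T];\R^{n_1})$, let $\mathcal Tz$ be the $x$-component of the unique solution of
\[
\dot\varphi=-\hat A^\top\varphi+\hat F_1z,\quad \varphi_T=\Gamma_1z_T,\qquad \dot x=\hat Ax+\hat B\varphi+\hat E_1z,\quad x_s=0 .
\]
Then $x^j=\lambda_j\mathcal Tx^j$. The finitely many nonzero $x^j$ are eigenvectors of $\mathcal T$ with distinct eigenvalues, so they are linearly independent. But $\sum_j\langle w,\phi_j\rangle x^j=M=0$, and their coefficients are nonzero. Thus all $x^j$ vanish, and then so do all $\varphi^j$.
\end{proof}

The next proposition is the main step. Singular operators form a hypersurface, so a small perturbation cannot in general move the path $\cN_s$ off them. The feedback, however, lets us prescribe one column of the shooting operator. It then suffices to keep the other columns independent, and this fails only in codimension two. General position arguments of this type are classical; see the removal of singularities in \cite{Gr}.

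\begin{prp}\label{prp:key}
Under Assumption \ref{A3}, (b) implies (c).
\end{prp}

\begin{proof}
Since $\cN_T=\mathrm{Id}$, we can fix $T-\delta<T_1<T_2<T$ with $\cN_s$ invertible on $[T_1,T]$. Let
\[
\sR_0=\Big\{\int_{T_2}^T\Lambda\Phi(T,t)\cB_t\alpha_t\dd t:\ \alpha\in C_c^\infty\big((T_2,T);\R^{m_2}\big)\Big\}.
\]
By analyticity, a vector orthogonal to $\sR_0$ is orthogonal to $\sR$. So $\sR_0$ is dense in $\sR$.

\smallskip
{\it Step 1. Reduction to finite dimension.} We claim that there is a finite-dimensional $\sV\subset\sR_0$ such that, for all $s\in[0,T_1]$,
\begin{equation}\label{red}
\ran\cN_s+\sV=\sY,\qquad \cD_s\not\equiv0\ \text{ on }\ \sZ_s:=\{y:\cN_sy\in\sV\}.
\end{equation}
Fix $s$. The range of $\cN_s$ is closed and has finite codimension. Hence (b) gives a finite-dimensional $\sV_0\subset\sR_0$ with $\ran\cN_s+\sV_0=\sY$. Take $y$ from Assumption \ref{A3} and $r\in\sR_0$ close to $\cN_sy$. By the open mapping theorem there is a small $y'$ with $\cN_s(y+y')\in r+\sV_0$. Then $\cD_s(y+y')\ne0$, so $\sV_0+\R r$ satisfies \eqref{red} at $s$.

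Let $\Pi$ be the orthogonal projection onto $\sV^\perp$. The first condition in \eqref{red} says that $\Pi\cN_s$ maps onto $\sV^\perp$. This is an open condition, under which the kernel $\sZ_s$ varies smoothly. So \eqref{red} persists for nearby $s$. It also persists when $\sV$ is enlarged. Compactness of $[0,T_1]$ proves the claim.

Since $\cN_s$ has index zero, $\dim\sZ_s=\dim\sV=:d$. An operator $S$ with $\Pi S=\Pi\cN_s$ also has index zero, maps $\sZ_s$ into $\sV$, and has its kernel in $\sZ_s$. It is therefore invertible as soon as it is injective on $\sZ_s$.

There is a smooth section $y_s^*\in\sZ_s$ on $[0,T_1]$ with $\cD_sy^*_s\ne0$. Indeed, such sections exist locally. To join two consecutive ones at a common point, choose the sign of the second so that their images under $\cD_s$ have nonnegative inner product there, and interpolate near that point. Put
\[
a_s=\frac{\cD_sy_s^*}{|\cD_sy_s^*|^2},\qquad \omega_s=a_s^\top\cD_s,\qquad \sZ'_s=\sZ_s\cap\ker\omega_s .
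\]
Then $\omega_sy_s^*=1$ and $\sZ_s=\sZ_s'\oplus\R y_s^*$.

\smallskip
{\it Step 2. The closed-loop shooting operator.} Identify $\sV$ with $\R^d$. As $\sV\subset\sR_0$, there is a smooth $k$ supported in $(T_2,T)$ with
\[
\int_{T_2}^T\Lambda\Phi(T,t)\cB_tk_t\theta\,\dd t=\theta,\qquad \theta\in\sV .
\]
We take $L=0$ on $[T_2,T]$. In the homogeneous noiseless closed loop, $\zeta$ then moves freely before $T_2$, and $\theta$ is constant afterwards. So the shooting operator is
\[
S_s=\cN_s+\int_s^TL_r\,c\,\Phi(r,s)\iota\,\dd r .
\]
We look for $L=L^1+\ddot g\,a^\top$. Here $L^1$ is smooth and supported in $(T_1,T_2)$, and $g$ is smooth, $\sV$-valued and supported in $[0,T_1)$. If $L^1$ is small, $S_s$ is invertible on $[T_1,T]$.

Define linear functionals $c_r^0=a_r^\top c$ and $c_r^{i+1}=\dot c_r^i+c_r^i\cA_r$ for $i=0,1$. Then $\partial_r^i(c_r^0\Phi(r,s))=c_r^i\Phi(r,s)$, $c_s^0\iota=0$ and $c_s^1\iota=\omega_s$. Two integrations by parts give, for $s\le T_1$,
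\begin{equation}\label{Sg}
S_s=\Sigma_s\iota+g_s\omega_s,\qquad \dot\Sigma_s=-\Sigma_s\cA_s-g_sc_s^2,\qquad
\Sigma_{T_1}=\Lambda\Phi(T,T_1)+\int_{T_1}^{T_2}L_r^1c\,\Phi(r,T_1)\dd r .
\end{equation}
These formulas make sense for continuous $g$ and are continuous for the supremum norm. By uniform approximation, it suffices to find a small $L^1$ and a continuous $g:[0,T_1]\to\sV$, with $g_{T_1}=0$, for which all $S_s$ in \eqref{Sg} are invertible.

\smallskip
{\it Step 3. Prescribing one column.} Let $\tilde\Phi$ be the propagator of $\tilde\cA_t=\cA_t-(\iota y_t^*)c_t^2$ on $[0,T_1]$. Given a continuous $\nu:[0,T_1]\to\sV$, put
\[
\Sigma_s=\Sigma_{T_1}\tilde\Phi(T_1,s)+\int_s^{T_1}\nu_rc_r^2\tilde\Phi(r,s)\dd r,\qquad g_s=\nu_s-\Sigma_s\iota y_s^* .
\]
Then $\dot\Sigma=-\Sigma\tilde\cA-\nu c^2=-\Sigma\cA-gc^2$, as required in \eqref{Sg}. Both $\Pi\Sigma_s$ and $\Pi\Lambda\Phi(T,s)$ solve $\dot O=-O\tilde\cA$, the latter because $\Pi\cN_sy_s^*=0$. They agree at $T_1$, hence everywhere. It follows that $g_s\in\sV$. Moreover,
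\begin{equation}\label{cols}
S_sy_s^*=\nu_s,\qquad |S_sy-Y_sy|\le K|y|\int_0^{T_1}|\nu_r|\dd r\quad(y\in\sZ_s'),
\end{equation}
where $Y_s:\sZ_s'\to\sV$ is the restriction of $S_s$ obtained for $\nu=0$. Explicitly,
\[
Y_sy=\Lambda\zeta_T^{s,y}+\int_{T_1}^{T_2}L_r^1c\,\zeta_r^{s,y}\dd r,\qquad \zeta_r^{s,y}=\Phi(r,T_1)\tilde\Phi(T_1,s)\iota y .
\]

\smallskip
{\it Step 4. General position of the other columns.} We choose $L^1$ so that every $Y_s$ is injective. If $d=1$, take $L^1=0$. Otherwise,
\[
\mathcal M=\{(s,y):\ s\in[0,T_1],\ y\in\sZ'_s,\ |y|=1\}
\]
is a compact smooth manifold with boundary, of dimension $d-1$.

Let $(s,y)\in\mathcal M$ and $\zeta=\zeta^{s,y}$. Suppose that $c\zeta=0$ on $(T_1,T_2)$. By analyticity, $c\zeta=0$ on $[0,T]$. Thus $c_r^2\zeta_r=\partial_r^2(a_r^\top c\zeta_r)=0$, and $\zeta$ also solves $\dot\zeta=\tilde\cA\zeta$ on $[0,T_1]$. Hence $\zeta_s=\iota y$, and Lemma \ref{lem:obs} gives $\Lambda\zeta_T=\cN_sy\ne0$.

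By compactness, there are therefore an integer $m$ and $\ell\in C_c^\infty((T_1,T_2);\R^{m\times n_1})$ such that
\[
\Lambda\zeta_T^{s,y}\in\sV\qquad\text{and}\qquad \Psi(s,y)=\int_{T_1}^{T_2}\ell_rc\,\zeta_r^{s,y}\dd r\in\R^m
\]
have no common zero on $\mathcal M$. Take $L^1=\Xi\ell$ with $\Xi\in\R^{d\times m}$, and consider the smooth map
\[
(s,y,\Xi)\longmapsto Y_sy=\Lambda\zeta_T^{s,y}+\Xi\,\Psi(s,y).
\]
At each of its zeros $\Psi\neq0$, so its derivative in $\Xi$ is onto $\sV$. Its zero set is thus a manifold with boundary of dimension $(d-1)+dm-d<dm$. The projection of this set to $\R^{d\times m}$ has measure zero. Fix $\Xi$ outside the projection, and so small that $S_s$ is invertible on $[T_1,T]$.

\smallskip
{\it Step 5. Choice of the free column.} The ranges of the $Y_s$ form a continuous family of hyperplanes in $\sV$. Let $n_s$ be a continuous unit normal. Since $\Sigma_{T_1}\iota$ is invertible, the vector $\nu^*=\Sigma_{T_1}\iota y_{T_1}^*\in\sV$ satisfies $\langle\nu^*,n_{T_1}\rangle\neq0$. Put
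\[
\nu_s^*=\nu^*+\langle\nu^*,n_{T_1}-n_s\rangle n_s,\qquad \nu_s=\exp\{-\gamma(T_1-s)\}\,\nu_s^* .
\]
Then $g_{T_1}=0$, and $\langle\nu_s^*,n_s\rangle$ is a nonzero constant. So $(y,t)\mapsto Y_sy+t\nu_s^*$ is an isomorphism from $\sZ'_s\times\R$ to $\sV$, with inverse bounded uniformly in $s$. Since $\int|\nu_r|\dd r\le K/\gamma$, \eqref{cols} shows that $(y,t)\mapsto S_sy+t\nu_s^*$ is also an isomorphism for all $s$ when $\gamma$ is large. Finally, $S_sy_s^*$ is a nonzero multiple of $\nu_s^*$. Hence $S_s$ is injective on $\sZ_s$, and so invertible.
\end{proof}

\subsection{Proofs of the criteria}

For $\psi\in\sY$, write $\chi_t=\Phi(T,t)^*\Lambda^*\psi=(\pi^l_t,\pi_t,\rho_t)$. Then $\rho_s=\cN_s^*\psi$, and $\psi\perp\sR$ if and only if $\cB^*\chi\equiv0$. The space $\ran\cN_s+\sR$ is closed. It differs from $\sY$ if and only if
\begin{equation}\label{unc}
\cB^*\chi\equiv0\ \text{ and }\ \rho_s=0\quad\text{for some }\psi\ne0 .
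\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Proposition \ref{prp:key} gives (b)$\Rightarrow$(c). Lemma \ref{lem:fb} gives the last assertion of the theorem, and thus (c)$\Rightarrow$(a). We prove (a)$\Rightarrow$(b) without using Assumption \ref{A3}. Let the game be well posed under $\mathcal K$, and let $\zeta$ be the equilibrium for $\eta=0$.

Suppose that a resonant eigenfunction $\phi$, with eigenvalue $\lambda$, is orthogonal to $w$. Choose $s<T$ and $a\ne0$ with $\cN_s(\lambda)a=0$, and put $y=\phi a$. The space $\{0\}\times\phi\R^{n_1}\times\phi\R^{n_1}$ is invariant under $\cA$, and $c$ vanishes on it. In particular, $\cN_sy=0$. Define
\[
\zeta_t^\varepsilon=\varepsilon^{-1/2}\int_0^t\one_{[s,s+\varepsilon]}(r)\Phi(t,r)\iota y\,\dd W_r^l,\qquad
\eta^\varepsilon=\Lambda\zeta^\varepsilon_T=\varepsilon^{-1/2}\int_s^{s+\varepsilon}\cN_ry\,\dd W_r^l .
\]
Adding $\zeta^\varepsilon$ to $\zeta$ changes neither $X^l$ nor $M$, and hence does not change $\alpha^l$. So $\zeta+\zeta^\varepsilon$ is the equilibrium for $\eta^\varepsilon$. As $\varepsilon\to0$, $\eta^\varepsilon\to0$ in $L^2$. But the norm of the $x$-component of $\zeta^\varepsilon$ tends to the $L^2(s,T)$ norm of the $x$-component of $\Phi(\cdot,s)\iota y$. This is positive, since $x\equiv0$ in \eqref{mode} forces $\varphi\equiv0$. Continuity fails, a contradiction.

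Suppose next that \eqref{unc} holds, with $|\psi|=1$. Necessarily $s<T$. Take
\[
\eta=\psi\int_s^T(t-s)^{-1/4}\dd W_t^l,
\]
and let $\Delta$ denote the difference between the equilibria for $\eta$ and for $0$. By It\^o's formula, $\langle\chi_t,\Delta\zeta_t\rangle$ is a martingale with terminal value $\langle\psi,\eta\rangle$. Comparing integrands,
\[
(t-s)^{-1/4}=\langle\pi_t^l,\Delta\varsigma_t^l\rangle+\langle\rho_t,\Delta q_t\rangle,\qquad t>s .
\]
The Lipschitz property of $\mathcal K$ gives $\sup_t\E|\Delta\varsigma_t^l|^2<\infty$. Also $|\rho_t|\le K(t-s)$. Squaring, taking expectations and integrating over $[s,s+\varepsilon]$ gives $2\sqrt\varepsilon\le K\varepsilon$, which is false for small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spec}]
With $\bar\pi=\langle\one,\pi\rangle$ and $\bar\rho=\langle\one,\rho\rangle$, the adjoint equations are
\begin{equation}\label{adj}
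\begin{cases}
-\dot\pi^l=A^{l\top}\pi^l+\hat E_2^\top\bar\pi+\hat F_2^\top\bar\rho,&\pi^l_T=-\Gamma_2^\top\langle\one,\psi\rangle,\\
-\dot\pi=\hat A^\top\pi+G(\hat E_1^\top\pi+\hat F_1^\top\rho)+wE^{l\top}\pi^l,&\pi_T=-\Gamma_1^\top G\psi,\\
-\dot\rho=\hat B\pi-\hat A\rho,&\rho_T=\psi,
\end{cases}
\end{equation}
and $\cB^*\chi=B^{l\top}\pi^l+\hat E_3^\top\bar\pi+\hat F_3^\top\bar\rho$.

Suppose that a resonant eigenfunction $\phi$, with eigenvalue $\lambda$, is orthogonal to $\one$. Take $s$ and $a\ne0$ with $\cN_s(\lambda)^\top a=0$, and put $\psi=\phi a$. Then $\chi$ stays in $\{0\}\times\phi\R^{n_1}\times\phi\R^{n_1}$, so $\cB^*\chi\equiv0$ and $\rho_s=\phi\,\cN_s(\lambda)^\top a=0$. This is \eqref{unc}. Thus (a)$\Rightarrow$(b)$\Rightarrow$\eqref{S} under the standing assumptions alone.

Now let Assumption \ref{A4} hold and let $\psi\perp\sR$. The identities below hold first on the interval in that assumption, and then on $[0,T]$ by analyticity. Applying $J^\top$ to $\cB^*\chi=0$ gives $\pi^l\equiv0$. Hence $\hat E_i^\top\bar\pi+\hat F_i^\top\bar\rho=0$ for $i=2,3$, and (ii) gives $\bar\rho\equiv0$. The last line of \eqref{adj} then gives $\hat B\bar\pi=0$, that is, $B^\top\bar\pi=0$. Using (iii), we obtain
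\begin{equation}\label{vanish}
\pi^l\equiv0,\qquad \bar\rho\equiv0,\qquad \hat E_1^\top\bar\pi\equiv0 .
\end{equation}
For a constant function $y\equiv a$ we get $\langle\psi,\cN_sy\rangle=\bar\rho_s^\top a=0$ for every $\psi\perp\sR$. So $\cN_sy\in\sR$. Since $\cD_sy=\hat B_sa$ and $\hat B_s\ne0$, Assumption \ref{A3} holds.

It remains to exclude \eqref{unc} under \eqref{S}. Let $\psi\perp\sR$ and $\rho_s=0$, and write $\pi^j,\rho^j,\psi^j$ for the components along $\phi_j$. Since $\pi^l\equiv0$, we have $\cN_s(\lambda_j)^\top\psi^j=\rho_s^j=0$. So only resonant modes occur, and their eigenvalues are simple. Put
\[
z^j=\big(\hat E_1^\top\pi^j+\hat F_1^\top\rho^j,\ \Gamma_1^\top\rho_T^j\big)\in C([s,T];\R^{n_1})\times\R^{n_1}.
\]
For $(z,z')$ in this space, solve $-\dot\pi=\hat A^\top\pi+z$ with $\pi_T=-z'$, and then $-\dot\rho=\hat B\pi-\hat A\rho$ with $\rho_s=0$. Set $\mathcal T'(z,z')=(\hat E_1^\top\pi+\hat F_1^\top\rho,\Gamma_1^\top\rho_T)$. Then $z^j=\lambda_j\mathcal T'z^j$, while \eqref{vanish} gives $\sum_j\langle\one,\phi_j\rangle z^j=0$. As in Lemma \ref{lem:obs}, all $z^j$ vanish. Hence $\pi^j\equiv0$, $\rho^j\equiv0$ and $\psi=0$.
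\end{proof}

\subsection{The leader's problem and the Stackelberg-Nash equilibrium}

From now on $\eta=0$, unless stated otherwise. Let $\mathcal E$ be the set of all pairs $(\alpha^l,\zeta)$ that solve \eqref{abs} with $\alpha^l\in\mathcal U^l$. Every Nash equilibrium under every rule gives an element of $\mathcal E$. So $V=\inf_{\mathcal E}J^l$ is a lower bound for the leader's cost, even if she may select the followers' equilibrium. Let $\mathcal E_0$ be the corresponding set when the initial states and $b,\sigma,b^l,\sigma^l$ vanish.

\begin{Ass}[Uniform convexity of the leader's cost]\label{A5}
There is $\kappa>0$ such that $J^l\ge\kappa(\|\alpha^l\|^2+\|M\|^2)$ on $\mathcal E_0$.
\end{Ass}

No sign is imposed on $R^l$. The assumption holds on every horizon if $Q^l>0$, $R^l>0$, $\bar Q^l\ge0$ and each $H^l_t$ is injective. Indeed, $M$ is then a bounded linear function of $X^l$ and $X^l-H^lM$, and the leader's state equation gives $\|X^l\|+\|M\|\le K(\|\alpha^l\|+\|X^l-H^lM\|)$.

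\begin{thm}[Stackelberg-Nash equilibrium]\label{thm:SN}
Let Assumption \ref{A5} hold and let $(k,L)$ be as in Theorem \ref{thm:gen}(c); such a pair exists under Assumption \ref{A4} and \eqref{S}. Then $J^l$ has a unique minimizer $(\alpha^{l*},\zeta^*)$ on $\mathcal E$. Under the rule
\[
\alpha_t^l=\alpha_t^{l*}+k_t\int_0^tL_r(M_r-M_r^*)\dd r,
\]
the followers' game is well posed, its only Nash equilibrium is $\zeta^*$, and the leader's cost is $V$.
\end{thm}

\begin{proof}
By Lemma \ref{lem:fb}, the rule \eqref{rule} defines a continuous affine map $\beta\mapsto(\alpha^l,\zeta)$ from $\mathcal U^l$ to $\mathcal E$. It is bijective, with inverse $\beta=\alpha^l-k\int_0^\cdot L_rM_r\dd r$. Its linear part takes values in $\mathcal E_0$, where $\|\beta\|\le K(\|\alpha^l\|+\|M\|)$. So $J^l$ is a continuous, uniformly convex quadratic functional of $\beta$, and has a unique minimizer $\beta^*$. The displayed rule is \eqref{rule} with $\beta=\beta^*$.
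\end{proof}

The feedback term in this rule vanishes in equilibrium, so it costs the leader nothing.

\section{Propagation of chaos}\label{sec:poc}

\subsection{Finite-player game}

Let $I_i=(\frac{i-1}N,\frac iN]$, and identify vectors indexed by $i=1,\dots,N$ with step functions. The finite game has a step graphon $G_N$ with entries $g^{ij}\in[0,1]$, and step functions $w_N,x_0^N$ bounded uniformly in $N$. Its states $X^N=(X^i)$ and $X^0$ solve \eqref{state} with independent Brownian motions $W^1,\dots,W^N$ and $W^0=W^l$, with $X_0^0=x_0^l$, and with
\[
M^N=\langle w_N,X^N\rangle,\qquad e^i=\big((G_NX^N)^i,X^0,\alpha^0\big),\qquad \alpha_t^0=\beta_t+k_t\int_0^tL_rM_r^N\dd r .
\]
The costs $J^{N,i},J^{N,0}$ are defined as before. The pair $(k,L)$ is fixed, and the leader chooses $\beta\in\mathcal U^l$. The followers choose square integrable control processes adapted to all $N+1$ Brownian motions. Each takes full account of her effect on the aggregates and on the leader's reaction. The space $\mathcal H_N$ of control profiles has the norm $\|\alpha\|^2=\frac1N\sum_i\|\alpha^i\|^2$.

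\subsection{Propagation of chaos}

Put
\[
\varepsilon_N=\|G_N-G\|_{\rm op}+\|w_N-w\|_{L^2}+\|x_0^N-x_0\|_{L^2}+N^{-1/2}.
\]

\begin{thm}[Propagation of chaos]\label{thm:poc}
Let $(k,L)$ be as in Theorem \ref{thm:gen}(c). There are $\varepsilon_0>0$ and $K$, independent of $N$ and $\beta$, such that the following holds when $\varepsilon_N\le\varepsilon_0$.

(1) For every $\beta\in\mathcal U^l$, the $N$ followers have exactly one Nash equilibrium.

(2) For $u\in I_i$, let $X^u$ be the limiting equilibrium state under \eqref{rule}, driven by $W^i$. Then
\begin{multline*}
\sup_t\E\Big[|X_t^0-X_t^l|^2+|M_t^N-M_t|^2+|G_NX_t^N-Gx_t|^2+\sum_i\int_{I_i}|X_t^i-X_t^u|^2\dd u\Big]\\
\le K\varepsilon_N^2(1+\|\beta\|)^2 .
\end{multline*}

(3) Under Assumption \ref{A5}, the leader's cost at the followers' equilibrium has a unique minimizer $\beta^N\in\mathcal U^l$. Its minimum $V^N$ satisfies $\|\beta^N-\beta^*\|+|V^N-V|\le K\varepsilon_N$.
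\end{thm}

\subsection{Proof of the propagation of chaos}

We first change variables in $\mathcal H_N$. A profile $\alpha$ determines the states and environments, and then $\varphi^i$ and $h^i$ through
\begin{equation}\label{aux}
\begin{gathered}
\dd\varphi^i=(-\hat A^\top\varphi^i+\hat Fe^i+\hat g)\dd t+\sum_{j=0}^Nq^{ij}\dd W^j,\qquad \varphi_T^i=-\bar QH^3e_T^i,\\
\alpha^i=\hat\alpha(X^i,\varphi^i,e^i)+h^i .
\end{gathered}
\end{equation}

\begin{prp}\label{prp:h}
For small $\varepsilon_N$, the map $\alpha\mapsto h$ is an affine bijection of $\mathcal H_N$. With $\xi^N=(X^0,\theta^N,X^N)$ and $\varphi^N=(\varphi^i)$,
\[
\|\alpha\|^2+\E\sup_t\big(|\xi_t^N|^2+|\varphi_t^N|^2\big)\le K(1+\|\beta\|+\|h\|)^2 .
\]
\end{prp}

\begin{proof}
For given $h$, the state equations and \eqref{aux} form a system of type \eqref{fb} on step functions. Its drift operator and terminal condition are those of the limiting closed loop, with $(G_N,w_N)$ in place of $(G,w)$. On $\sY$, its shooting operators are thus within $K\varepsilon_N$ of $S_s$, and have uniformly bounded inverses. They preserve the finite-dimensional space of step functions, and so do their inverses. Let $\varsigma^i$ be the diffusion coefficient of $X^i$. The $W^i$-integrand of $X^N$ is $\one_{I_i}\varsigma^i$, and $\sum_i|\one_{I_i}\varsigma^i|_{\sY}^2=\frac1N\sum_i|\varsigma^i|^2$. So the linear part of the diffusion is bounded uniformly in $N$, and Lemma \ref{lem:fb} applies.
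\end{proof}

\begin{prp}\label{prp:nash}
For small $\varepsilon_N$ there is exactly one Nash equilibrium, and it satisfies $\|h\|\le KN^{-1/2}(1+\|\beta\|)$.
\end{prp}

\begin{proof}
First freeze $e^i$. Let $(\tilde\varphi^i,Z^i)$ solve \eqref{bsde} with $e=e^i$ and $W=W^i$. Let $\mathcal L_i$ be the linear part of $\alpha^i\mapsto\alpha^i-\Theta X^i$ in this fixed environment. It has an inverse, obtained by solving a linear SDE, and both are bounded uniformly in $i,N$. By \eqref{square}, the gradient of $J_*(\cdot\,;e^i)$ at $\alpha^i$ is
\[
\mathcal L_i^*\hat R(h^i+r^i),\qquad r^i=\hat R^{-1}\big\{B^\top(\tilde\varphi^i-\varphi^i)+D^\top Z^i\big\}.
\]
The pair $(\varphi^i,q^{ii})$ solves \eqref{bsde} up to the drift error $\hat C^\top q^{ii}$. The stability estimate for backward equations therefore gives $\|r^i\|\le K\|q^{ii}\|$.

By linearity, $\varphi^i=\frac1N\sum_{m=1}^Ng^{im}\vartheta^m+\vartheta^0$. Here $\vartheta^m$ solves the backward equation in \eqref{aux} with environment $(X^m,0,0)$ and $\hat g=0$, and $\vartheta^0$ solves it with environment $(0,X^0,\alpha^0)$. Let $p^{mj}$ be the $W^j$-integrand of $\vartheta^m$. By Jensen's inequality, the usual estimate for these equations and Proposition \ref{prp:h},
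\[
\sum_{i=1}^N\|q^{ii}\|^2\le\frac2N\sum_{m=1}^N\sum_{i=1}^N\|p^{mi}\|^2+2\sum_{i=1}^N\|p^{0i}\|^2\le K(1+\|\beta\|+\|h\|)^2 .
\]
Thus $\|r\|\le KN^{-1/2}(1+\|\beta\|+\|h\|)$.

Next let follower $i$ change her control by $\Delta\alpha$, with the environments free to react. Write $[Y]_t^2=\E\sup_{s\le t}|Y_s|^2$ and $\mu(t)=\max_j[\Delta e^j]_t$. SDE estimates and Minkowski's inequality give
\[
[\Delta X^j]_t^2\le K\int_0^t\mu(s)^2\dd s+K\|\Delta\alpha\|^2\one_{\{j=i\}},\qquad \mu(t)\le\frac KN\sum_{j=1}^N[\Delta X^j]_t .
\]
By Gronwall's inequality, $\mu(T)\le K\|\Delta\alpha\|/N$.

Now $J^{N,i}=J_*(\alpha^i;e^i)$, and $J_*$ is jointly quadratic, with uniformly bounded coefficients when $e$ is measured by $\|e\|_*^2=\|e\|^2+\E|H^3e_T|^2$. Hence the Hessian of $J^{N,i}$ in $\alpha^i$ is $\mathcal L_i^*\hat R\mathcal L_i+O(1/N)$, which is positive for large $N$. Its gradient is $\mathcal L_i^*\hat R(h^i+r^i+\tilde r^i)$, where $\|\tilde r^i\|\le\frac KN(1+\|\alpha^i\|+\|e^i\|_*)$. So Nash equilibria are exactly the solutions of $h=-(r+\tilde r)$. The right side is affine in $h$ and bounded by $KN^{-1/2}(1+\|\beta\|+\|h\|)$. Its linear part thus has norm at most $KN^{-1/2}$, and both claims follow.
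\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poc}]
Part (1) is Proposition \ref{prp:nash}. The states are affine in $h$, so by Propositions \ref{prp:h} and \ref{prp:nash} it suffices to prove (2) for $h=0$. Then the process $Y$ in \eqref{dec} is $\mathbb F^l$-adapted. Eliminating $\varphi^N$ gives
\[
\dd\xi^N=(\mathcal G^N\xi^N+f^N)\dd t+(\varsigma^0,0,0)\dd W^l+\sum_{i=1}^N(0,0,\one_{I_i}\varsigma^i)\dd W^i,
\]
with $\mathcal G^N$ deterministic and $f^N$ adapted to $\mathbb F^l$. Let
\[
\mathcal O(X^0,\theta,x)=(X^0,\theta,\langle w_N,x\rangle,G_Nx).
\]
The Hilbert-Schmidt norm of $\mathcal O$ is bounded uniformly in $N$, and $\varsigma^0$ is affine in $\mathcal O\xi^N$.

The process $\bar\xi_t=\E[\xi_t^N|\mathcal F_t^l]$ solves the same equation without the last sum. The limiting process $\xi$ solves that equation with $(G,w,x_0)$ in place of $(G_N,w_N,x_0^N)$. The operator coefficients differ by at most $K\varepsilon_N$, and the free terms by at most $K\varepsilon_N(1+\|\beta\|)$ in $L^2$. Thus
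\[
\sup_t\E|\bar\xi_t-\xi_t|^2\le K\varepsilon_N^2(1+\|\beta\|)^2 .
\]

For the fluctuation $\tilde\xi=\xi^N-\bar\xi$, note that $|e^i|\le K|\xi^N|+|\beta|$ for every $i$. The equations of $\varphi^i$ and $X^i$ then give $\max_i\E|\varsigma_r^i|^2\le K(1+\|\beta\|^2+\E|\beta_r|^2)$. Let $\Phi^N$ be the propagator of $\mathcal G^N$. The functions $\sqrt N\one_{I_i}$ are orthonormal, so variation of constants and It\^o's isometry yield
\[
\E|\mathcal O\tilde\xi_t|^2\le K\int_0^t\E|\mathcal O\tilde\xi_r|^2\dd r+\frac1N\int_0^t\|\mathcal O\Phi^N(t,r)\|_{\rm HS}^2\max_i\E|\varsigma_r^i|^2\dd r .
\]
By Gronwall's inequality, $\sup_t\E|\mathcal O\tilde\xi_t|^2\le K(1+\|\beta\|)^2/N$. This bounds the first three terms in (2), and also the difference of the environments. For $u\in I_i$, the pairs $(\varphi^i,X^i)$ and $(\varphi^u,X^u)$ solve the same backward and forward equations, in the environments $e^i$ and $e^u$. Their stability estimates, integrated in $u$, bound the last term.

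By (2), the affine maps $\beta\mapsto(X^0,M^N,\alpha^0)$ and $\beta\mapsto(X^l,M,\alpha^l)$ differ by at most $K\varepsilon_N(1+\|\beta\|)$ in $L^2$, and so do the terminal values of their first two components. Hence the constant, linear and quadratic parts of the two leader costs differ by at most $K\varepsilon_N$. The limiting cost is uniformly convex in $\beta$, and (3) follows.
\end{proof}

\section{Special cases}\label{sec:special}

\subsection{Stackelberg MFG and eigenfunction weights}

Let $G\equiv1$ and $w\equiv1$. The only eigenfunctions with nonzero eigenvalue are the constants, so \eqref{S} holds. Under Assumptions \ref{A1}, \ref{A2}, \ref{A4} and \ref{A5}, Theorems \ref{thm:SN} and \ref{thm:poc} thus apply whether or not the nonsymmetric Riccati equation blows up.

If $w$ is an eigenfunction, as in \cite{CS2}, then \eqref{S} holds exactly when every resonant eigenfunction is a multiple of $w$. Such a weight hides all other modes from the leader.

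\subsection{Generic graphons}

\begin{prp}
For fixed coefficients, $T$ and $w$, the graphons satisfying \eqref{S} form an open dense set for the cut norm.
\end{prp}

\begin{proof}
Let $G_n\to G$, and suppose that each $G_n$ has a unit eigenfunction $\phi_n\perp w$ with resonant eigenvalue $\mu_n$. Along a subsequence, $\mu_n$ tends to a resonant $\mu\ne0$. Since $G$ is compact, $\phi_n=G_n\phi_n/\mu_n$ has a subsequence that converges in norm. Its limit is a resonant eigenfunction of $G$ orthogonal to $w$. The same argument applies to $\one$, which proves openness.

Step graphons with $m$ equal blocks, $m\ge1$, are dense. Such a graphon satisfies \eqref{S} if the constant vector and the nonzero vector of block averages of $w$ are both cyclic for its $m\times m$ matrix. Each requirement is the nonvanishing of a polynomial in the entries. Neither polynomial is identically zero, because every nonzero vector is cyclic for some symmetric matrix. So almost every such graphon satisfies \eqref{S}.
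\end{proof}

\section{A formation model}\label{sec:ex}

Consider a scalar model similar to the formation example of \cite{CS2}. Let $w\equiv1$, $\varrho\ne0$, $\sigma^l\ge0$, and
\begin{equation}\label{ex}
\begin{gathered}
\dd X^u=\alpha^u\dd t+\dd W^u,\qquad \dd X^l=\alpha^l\dd t+\sigma^l\dd W^l,\\
J^u=\tfrac12\E\int_0^T\big(|X^u+\varrho(Gx)^u-X^l|^2+|\alpha^u|^2\big)\dd t,\quad
J^l=\tfrac12\E\int_0^T\big(|X^l-M|^2+|\alpha^l|^2\big)\dd t .
\end{gathered}
\end{equation}
Assumptions \ref{A1}, \ref{A2}, \ref{A4} and \ref{A5} hold for every $T$. With $p=Px+\varphi$, system \eqref{cons} reads
\begin{equation}\label{exfb}
\dd x=-p\,\dd t,\qquad \dd p=\{X^l-(1+\varrho G)x\}\dd t+q\,\dd W^l,\qquad p_T=\eta .
\end{equation}
This change of variables does not affect the shooting operators. Problem \eqref{mode} becomes $\ddot x=(1+\varrho\lambda)x$, $x_s=\dot x_T=0$. So $\lambda$ is resonant exactly when $1+\varrho\lambda\le-\pi^2/(4T^2)$.

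\subsection{Failure of open-loop control}

\begin{prp}\label{prp:none}
In the finite version of \eqref{ex}, let $G_N$ have zero diagonal and a resonant eigenvalue. If $k=0$, the followers have no Nash equilibrium for any $\beta\in\mathcal U^l$.
\end{prp}

\begin{proof}
No follower affects her own environment. So an equilibrium solves \eqref{exfb} with $G_N$ and $\eta=0$, with the noises $\dd W^i$ added to the forward equation and with a martingale part in all the Brownian motions. Let $(\check x,\check p)$ be its component along an eigenfunction $\phi$ with resonant eigenvalue $\lambda$. Put $\mu=\sqrt{-1-\varrho\lambda}$ and $\tau=T-t$. The process
\[
Y_t=\cos(\mu\tau)\check p_t+\mu\sin(\mu\tau)\check x_t+\langle\phi,\one\rangle\mu^{-1}\sin(\mu\tau)X_t^0
\]
has drift $\langle\phi,\one\rangle\mu^{-1}\sin(\mu\tau)\beta_t$, and $Y_T=0$. Hence $Y$ is $\mathbb F^l$-adapted, and its $W^i$-integrand vanishes for $i\ge1$. The $W^i$-integrand of $\check p$ is therefore $-\mu\tan(\mu\tau)\phi^i/N$. Since $\mu T\ge\pi/2$, this is not square integrable when $\phi^i\ne0$.
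\end{proof}

Take $G(u,v)=\one_{\{u+v\le1\}}$ and $\mu_j=(j+\frac12)\pi$ for $j\ge0$. The functions $\cos(\mu_ju)$ form a complete system of eigenfunctions. The $j$th one has eigenvalue and mean both equal to $(-1)^j/\mu_j$. So \eqref{S} holds for all $\varrho$ and $T$, however many modes are resonant. Now let
\[
\varrho>\frac{3\pi}2\Big(1+\frac{\pi^2}{4T^2}\Big),
\]
and let $G_N$ be simple graphs with $\varepsilon_N\to0$. The least eigenvalue of $G_N$ tends to $-2/(3\pi)$, and is resonant for large $N$. By Proposition \ref{prp:none}, no open-loop control in $\mathcal U^l$ then admits a Nash equilibrium. By Theorem \ref{thm:poc}, one feedback on the population mean gives an exact Stackelberg-Nash equilibrium for all large $N$.

The balanced complete bipartite graphon has the same edge density $1/2$. For the same $\varrho$, its eigenvalue $-1/2$ is resonant, and the eigenfunction has mean zero. On this graphon no rule makes the game well posed.

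\subsection{Nonlinear terminal coupling}

Add to $J^u$ the term $\E[X_T^u\,\mathsf f((Gx_T)^u)]$, with $\mathsf f:\R\to\R$ Lipschitz. Without feedback there can be several equilibria. For example, let $G\equiv1$, $\varrho>0$, $x_0=0$, $X^l\equiv0$ and $\mathsf f=-\kappa\tanh$. Deterministic equilibria correspond to solutions of
\[
x_T=\kappa\,\frac{\tanh(T\sqrt{1+\varrho})}{\sqrt{1+\varrho}}\,\tanh x_T,
\]
and there are three for large $\kappa$. The next result uses a second, more explicit construction of $L$.

\begin{thm}\label{thm:nl}
In model \eqref{ex}, suppose that no eigenfunction of $G$ with nonzero eigenvalue is orthogonal to $\one$. For every $T$ and $\kappa>0$ there is a pair $(k,L)$ such that, for every $\kappa$-Lipschitz $\mathsf f$ and every $\beta\in\mathcal U^l$, the limiting game has exactly one Nash equilibrium under \eqref{rule}.
\end{thm}

\begin{proof}
Equilibria correspond to fixed points of $\eta\mapsto\mathsf f(Gx_T)$, where $x$ solves \eqref{exfb} under the rule. We make this map a well-defined contraction. Below, $K$ depends only on $\varrho$ and $T$.

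Put $H=1+\varrho G$, and let $\mathsf K$ be the closed span of the $H^j\one$, $j\ge0$. The space $\mathsf K^\perp$ is invariant under $G$ and orthogonal to $\one$, so $G=0$ on it by hypothesis. The free motion from $\iota y$ at time $s$ is
\[
p_t=\cosh\big((t-s)\sqrt H\big)y,\qquad x_t=-\frac{\sinh((t-s)\sqrt H)}{\sqrt H}\,y,
\]
both operators being power series in $H$. Let $\mathcal C_sy=Gx_T$. For $|y|=1$,
\begin{equation}\label{free}
|\mathcal C_sy|\le K(T-s)|Gy|,\qquad \langle\cN_sy,y\rangle\ge1-K(T-s)|Gy| .
\end{equation}
For large $\mu$, put $o_\mu=(\mu^2-H)^{-1}\one\in\mathsf K$. The free motion satisfies $\int_s^\infty e^{-\mu(r-s)}M_r\dd r=-\langle o_\mu,y\rangle$.

Fix a small $\varepsilon>0$ and times $T-\varepsilon<T_1<T_2<T$. Define
\[
L_r=-\one_{\{r<T_2\}}\int_\gamma^{2\gamma}e^{\mu(T_1-r)}o_\mu\,\dd\mu,\qquad S_sy=\cN_sy+\int_s^TL_rM_r\dd r .
\]
Extending the integral in $r$ from $T_2$ to infinity causes an error that tends to zero as $\gamma\to\infty$, because $T_1<T_2$. So, uniformly in $s\le T_2$ and $|y|=1$,
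\begin{equation}\label{pos}
\langle S_sy,y\rangle=\langle\cN_sy,y\rangle+\int_\gamma^{2\gamma}e^{\mu(T_1-s)}\langle o_\mu,y\rangle^2\dd\mu+o(1).
\end{equation}
For $s\ge T_2$ we have $S_s=\cN_s$.

We claim that, for large $\gamma$, the integral in \eqref{pos} is at least $1/\varepsilon$ whenever $s\le T-\varepsilon$, $|y|=1$ and $|Gy|\ge\varepsilon$. Otherwise there are such unit vectors $y_\gamma$, along a sequence $\gamma\to\infty$, for which $\int_1^2\langle o_{\gamma t},y_\gamma\rangle^2\dd t$ is exponentially small in $\gamma$. For each fixed $j$,
\[
\langle o_{\gamma t},y_\gamma\rangle=\sum_{i=0}^j(\gamma t)^{-2i-2}\langle H^i\one,y_\gamma\rangle+O(\gamma^{-2j-4}).
\]
The functions $t^{-2},\dots,t^{-2j-2}$ are linearly independent in $L^2(1,2)$, so $\langle H^j\one,y_\gamma\rangle=O(\gamma^{-2})$. Every weak limit of $y_\gamma$ thus lies in $\mathsf K^\perp\subset\ker G$. As $G$ is compact, $Gy_\gamma\to0$, a contradiction.

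In the remaining cases $(T-s)|Gy|\le K\varepsilon$. Combining the claim with \eqref{free} and \eqref{pos}, we obtain, for small $\varepsilon$ and large $\gamma$,
\begin{equation}\label{gain}
\langle S_sy,y\rangle\ge\tfrac12|y|^2,\qquad |\mathcal C_sy|\le K\varepsilon|S_sy|,\qquad s\in[0,T],\ y\in\sY .
\end{equation}
These inequalities survive uniformly small perturbations of $S_s$ and $\mathcal C_s$, with $\frac14$ in place of $\frac12$ and with $K$ doubled. So we may replace $L$ by a smooth function supported in $[0,T_2)$, with values in a finite-dimensional $\sV\subset\mathsf K$.

In the variables $(X^l,x,p)$ we have $\cB=(1,0,0)$, $\cA^{2j+1}\cB=(0,0,H^j\one)$ and $\cA^{2j+2}\cB=(0,-H^j\one,0)$. Hence smooth controls supported in $(T_2,T)$ reach, from zero, a dense subspace of $\R\oplus\mathsf K\oplus\mathsf K$. Choose $k$, supported in $(T_2,T)$, so that the control $k\theta$ produces $(x_T,p_T)$ sufficiently close to $(0,\theta)$ for all unit $\theta\in\sV$. Then the perturbed form of \eqref{gain} holds for the closed-loop operators, which we again denote by $S_s$ and $\mathcal C_s$. By the Lax-Milgram theorem each $S_s$ is invertible, so Lemma \ref{lem:fb} applies.

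The difference of the solutions for two values of $\eta$ has no forward noise. Therefore
\[
\Delta\eta=S_0\Delta p_0+\int_0^TS_s\Delta q_s\dd W_s^l,\qquad G\Delta x_T=\mathcal C_0\Delta p_0+\int_0^T\mathcal C_s\Delta q_s\dd W_s^l .
\]
By It\^o's isometry and \eqref{gain}, $\E|G\Delta x_T|^2\le K^2\varepsilon^2\E|\Delta\eta|^2$. It remains to take $K\varepsilon\kappa<1$.
\end{proof}

\section{Conclusion}\label{sec:con}

For analytic index-independent coefficients, individually uniformly convex followers and a leader whose instruments satisfy the rank condition, the only Riccati blow-ups that feedback cannot remove are those of modes that the leader cannot observe or cannot influence. When there are no such modes and her cost is uniformly convex, a linear rule implements her best outcome uniquely and gives exact equilibria on all large nearby networks.

Several questions remain. We do not know whether Assumption \ref{A3} can be dropped from Theorem \ref{thm:gen}, or how far analyticity can be relaxed. The construction gives no useful bound on the feedback gain, and hence none on the population size needed in Theorem \ref{thm:poc}. In that theorem the leader optimizes over $\beta$ with $(k,L)$ fixed, and not over all rules available in the finite game. Finally, Theorem \ref{thm:nl} concerns only the limiting game, and does not cover nonlinear running costs.

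\end{document}
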